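# Masking Redundancy versus Rate in Partitioned Codes for Memories with Stuck-at Defects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partitioned code of length $n$ assigns $2^l$ codewords to each of $2^k$ messages, and the encoder picks one that suits the stuck-at defects. We prove matching converse and achievability bounds for the trade-off between $l/n$ and $k/n$.

For the binary defect channel with defect probability $\beta\le 1/2$, we determine the entire capacity region, over all codes and decoders. Random linear codes are optimal up to an explicit critical value of $l/n$. Between this value and $\beta$, a nonlinear two-layer code is optimal.

With additional erasures and random errors, of probabilities $\alpha$ and $p$, we determine the best rate of any code up to the critical value. For partitioned linear block codes whose decoder is invariant under the masking code, we determine the best rate at every allocation up to the capacity-achieving one, and show that this allocation is unique. This last result needs an explicit channel condition, which holds whenever $\alpha,\beta,p\le 0.1$.

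## I. INTRODUCTION

In the memory model of Kuznetsov and Tsybakov [1], each cell is stuck at a random value with probability $\beta$, and only the encoder knows the defects. This binary defect channel (BDC) has capacity $1-\beta$. Adding erasures gives the binary defect and erasure channel (BDEC), and adding random errors gives the binary defect and symmetric channel (BDSC).

The standard codes for these channels are the partitioned linear block codes (PLBCs) of Tsybakov [2] and Heegard [3], a form of nested codes [4]. A PLBC spends $l$ redundant bits on masking defects and $r=n-k-l$ on correcting errors. Kim and Kumar [5] asked how $n-k$ should be divided between $l$ and $r$. Writing $R_0=l/n$ and $R_1=k/n$, they showed that

$$R_0>\beta,\qquad R_0+R_1<1-\alpha \tag{1}$$

is sufficient on the BDEC, and they estimated good allocations for partitioned BCH codes.

To prove that an allocation is optimal, one needs a converse for each value of $l$. The Gelfand–Pinsker converse [6] does not involve $l$. A sphere-packing count does, but it presumes that the decoder recovers the masking vector, whereas only the message is required. We will see that the answer suggested by this count can be exceeded.

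The problem can also be viewed as communication with a helper who knows the message and the state and sends $l$ bits to the encoder alone. Lapidoth, Wang and Yan [7] solved the version in which the decoder also receives these bits. Helpers who do not know the message were studied by Heegard and El Gamal [8] and, for additive noise, by Lapidoth and Marti [9]. We know of no published determination of the encoder-only trade-off for defective memories.

This paper has three main results.

1. For the BDC with $\beta\le1/2$, we find the complete capacity region of pairs $(R_0,R_1)$ over all partitioned codes (Theorem 11).
2. For PLBCs with coset decoding on the BDEC and the BDSC, under condition (8), we find the largest $R_1$ at every $R_0$ up to an explicit $R_0^*$. No other allocation achieves capacity (Theorem 6). If transient errors are present, then $R_0^*<\beta$, so the optimal allocation lies outside (1).
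3. On the same channels, with $\beta\le 1/2$ and without condition (8), no code outperforms PLBCs below an explicit critical allocation (Theorem 8).

Section II gives the model and the basic entropy bounds. Section III presents the results, and Section IV concludes.

## II. CHANNEL MODEL AND PARTITIONED CODES: PRELIMINARIES

### A. Channel Model

Logarithms are binary, $h$ is the binary entropy function, and $\bar x=1-x$. Binary vectors are identified with their supports. Throughout, $0<\beta\le 1/2$, $0\le\alpha<1$ and $0\le p<1/2$.

The state $S\in\{0,1,\lambda\}^n$ is i.i.d. with probabilities $\beta/2,\beta/2,\bar\beta$, where $\lambda$ marks a normal cell. Let $U$ be the set of defects. Writing a codeword $X$ stores $X\circ S$, which equals $S$ on $U$ and $X$ elsewhere. The stuck-at errors form the vector $E=X+(X\circ S)\subseteq U$. Put

$$Y=X+E+Z,$$

where $Z$ is i.i.d. Bernoulli$(p)$. The decoder observes $(V,Y_V)$, where $V$ contains each position independently with probability $\bar\alpha$. The vectors $Z$ and $V$ are independent of each other, of the message and of the state.

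The BDEC is the case $p=0$, the BDSC is the case $\alpha=0$, and the BDC has $\alpha=p=0$.

### B. Partitioned Codes

An $[n,k,l]$ *partitioned code* has codewords $c(m,d)$ with $m\in\{0,1\}^k$ and $d\in\{0,1\}^l$. The encoder chooses $d$ as any function of the uniform message $M$ and of $S$. The decoder is arbitrary, and $P_e=P(\widehat M\ne M)$.

A PLBC has $c(m,d)=G_1m+G_0d$, where $[G_1\ G_0]$ has full column rank. Its masking code $\mathcal C_0$ is the column space of $G_0$. A *coset decoder* is one whose output does not change when a word of $\mathcal C_0$ is added to $Y$. The syndrome decoders of [3], [5] have this property.

For $R_0>0$, let $C(R_0)$ be the supremum of $R_1$ over code sequences with $l/n\to R_0$, $k/n\to R_1$ and $P_e\to0$. Let $C_{\rm lin}(R_0)$ be the same supremum for PLBCs with coset decoders. By a diagonal argument, the sets of achievable pairs are closed. The function $C(R_0)$ is nondecreasing, since codewords may be repeated.

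We parametrize allocations by the fraction $\eta$ of defects that cause errors. Define

$$L(\eta)=\beta(1-h(\eta)),\qquad q(\eta)=p+(1-2p)\beta\eta,$$

$$\phi(z)=\min_{0\le\eta\le1}\{L(\eta)+z\,h(q(\eta))\},\qquad 0<z\le1. \tag{2}$$

The function in braces is strictly convex, because $q\bar q>(1-2p)^2\beta\eta\bar\eta$ for $0<\eta<1$. Its minimizer $\eta_z$ is $0$ if $z=1$ and $p=0$. Otherwise it is the unique root in $(0,1/2)$ of

$$\log\frac{1-\eta}{\eta}=z(1-2p)\log\frac{1-q(\eta)}{q(\eta)}. \tag{3}$$

As $z$ decreases to $0$, $\eta_z$ increases continuously to $1/2$. Put

$$R_0^*=L(\eta_{\bar\alpha}),\qquad R_c=L(\eta_{\bar\alpha/2}).$$

Let $\eta(R_0)\in[0,1/2]$ solve $L(\eta)=\min\{R_0,\beta\}$, and define

$$\Gamma(R_0)=\bar\alpha\,[1-h(q(\eta(R_0)))]-R_0 .$$

Then $\Gamma$ is continuous, strictly increasing up to $R_0^*$, and strictly decreasing afterwards. The usual random nested code argument [3], [4] achieves it.

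**Proposition 1.** $C_{\rm lin}(R_0)\ge\Gamma(R_0)$ for $0<R_0<1$.

*Proof:* See Appendix A. ∎

### C. Entropy Bounds

Write $H_z(Y)=H(Y_{V'}\mid V')$, where $V'$ is independent of everything else and contains each position independently with probability $z$. The chain rule gives $zH(Y)\le H_z(Y)\le z\sum_iH(Y_i)$, also under conditioning. Fano's inequality gives

$$(1-P_e)k-1\le n\bar\alpha-H_{\bar\alpha}(Y\mid M). \tag{4}$$

Each converse below bounds $H_{\bar\alpha}(Y\mid M=m)$ uniformly in $m$. We suppress this conditioning. Thus $S$ is i.i.d. and $H(X)\le l$.

We use the telescoping identity of Csiszár and Körner [10]. For any two random sequences, with $W_i=(A_1^{i-1},B_{i+1}^n)$,

$$H(A_1^n)-H(B_1^n)=\sum_{i=1}^n\,[H(A_i\mid W_i)-H(B_i\mid W_i)]. \tag{5}$$

Suppose that $E'\subseteq U$ has mean weight $n\beta\eta$, and that $Z_i$ is independent of $(U_i,E'_i)$ for each $i$. Concavity of entropy and of conditional entropy gives

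$$\begin{aligned}\sum_iH(U_i,E_i')&\le n[h(\beta)+\beta h(\eta)],\\ \sum_iH(U_i,E_i'\mid E_i'+Z_i)&\le n[h(\beta)+\beta h(\eta)+h(p)-h(q(\eta))].\end{aligned} \tag{6}$$

**Lemma 2.** For any encoder, define $\eta$ by $\mathbb E|E|=n\beta\eta$. Then

- (a) $H(X)\ge nL(\eta)$;
- (b) $H(X,Y)\ge n[L(\eta)+h(q(\eta))]$;
- (c) $H_z(Y)\ge n\phi(z)$ for $0<z\le1$.

*Proof:* See Appendix B. ∎

**Proposition 3.** With no restriction on $l$, the capacity is $C^{\rm enc}=\bar\alpha-\phi(\bar\alpha)=\Gamma(R_0^*)$.

*Proof:* Combine Proposition 1, Lemma 2(c) and (4). ∎

**Remark 4.** Proposition 3 is an instance of the known formula of [6], [8]; see also [11]. For the BDEC with $\alpha>0$ we have $\eta_{\bar\alpha}>0$, so $C^{\rm enc}>1-\alpha-\beta$. The value $1-\alpha-\beta$ stated in [5, Proposition 2] is therefore only a lower bound. The difference is negligible for the small $\alpha$ simulated there. At $\alpha=0.5$ and $\beta=0.1$, the capacity is about $0.4066$ rather than $0.4$.

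## III. REDUNDANCY ALLOCATION OF PARTITIONED CODES

### A. Upper Bound on the Uncertainty of the Masking Vector

A PLBC might gain by letting many likely error patterns differ by words of $\mathcal C_0$, since the decoder need not distinguish them. We show that this wastes more masking redundancy than it saves.

For a set $D$ of positions, let $\mathcal C_0(D)$ be the subcode supported in $D$. Put

$$\omega=\mathbb E\dim\mathcal C_0(U^c).$$

This is the mean number of masking bits that have no effect on the defective cells. Define

$$\kappa=\beta+p-\beta p,\qquad \zeta=\alpha+2\bar\alpha\sqrt{\kappa\bar\kappa},\qquad \theta=\frac{\log(1+\zeta)}{1-\beta}. \tag{7}$$

Our channel condition is

$$\kappa\le 1/2\quad\text{and}\quad\theta<1. \tag{8}$$

It holds whenever $\alpha,\beta,p\le0.1$, which covers all the channels tabulated in [5]. It also holds for the BDC with $\beta\le0.17$.

**Lemma 5.** Assume (8). If $X$ takes values in one coset of $\mathcal C_0$, then for every encoder

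$$H(X\mid Y_V,V)\le\theta\,\omega .$$

*Proof:* See Appendix C. ∎

The proof uses Samorodnitsky's weight enumerator inequality [12], which is used in [13] to pass from erasures to memoryless noise. Here the errors $E$ are chosen by the encoder and need not be memoryless.

### B. Redundancy Allocation: PLBCs for the BDEC and the BDSC

**Theorem 6.** Assume (8). Every $[n,k,l]$ PLBC with any encoder and a coset decoder satisfies $(1-P_e)k-1\le n\widetilde\Gamma(l/n)$, where

$$\widetilde\Gamma(R_0)=\max_{0\le R'\le R_0}\{\Gamma(R')-(1-\theta)(R_0-R')\}.$$

Consequently,

$$C_{\rm lin}(R_0)=\Gamma(R_0)\quad\text{for }0<R_0\le R_0^*,$$

and $C_{\rm lin}(R_0)<C^{\rm enc}$ for every $R_0\ne R_0^*$.

*Proof:* Add one independent uniform word of $\mathcal C_0$ both to $X$ and to the stuck-at values. This preserves the law of $(M,S)$, the vector $E$ and the decoder output. We may therefore assume that $X$ is uniform on its coset and independent of $(U,E,Z,V)$.

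Now $H(X_U\mid U)=l-\omega$. Put $R'=(l-\omega)/n$, which lies in $[0,\beta]$, and $\eta'=\eta(R')$. Since $S_U=X_U+E_U$ is uniform given $U$,

$$H(E\mid U)\ge n\beta-nR'=n\beta h(\eta').$$

Let $\mathbb E|E|=n\beta\eta$. By (6), $H(E\mid U)\le n\beta h(\eta)$, so $\eta\ge\eta'$. The second line of (6), applied without noise, gives

$$I(E;U)\ge n[h(\beta\eta)-\beta h(\eta)]\ge n[h(\beta\eta')-\beta h(\eta')],$$

because the bracket increases with $\eta$. Adding the last two displays yields $H(E)\ge nh(\beta\eta')$.

Mrs. Gerber's lemma [14] states that $H(E)\ge nh(e)$ with $e\le1/2$ implies $H(E+Z)\ge nh(p+(1-2p)e)$. Together with Lemma 5, it gives

$$\begin{aligned}H_{\bar\alpha}(Y)&=H_{\bar\alpha}(E+Z)+l-H(X\mid Y_V,V)\\&\ge n\bar\alpha\,h(q(\eta'))+nR'+(1-\theta)\omega .\end{aligned}$$

Substitution in (4) proves the finite-length bound.

Since $\theta<1$ and $\Gamma$ is strictly unimodal, $\widetilde\Gamma=\Gamma$ on $[0,R_0^*]$, and $\widetilde\Gamma<C^{\rm enc}$ away from $R_0^*$. Proposition 1 completes the proof. ∎

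**Corollary 7.** Assume (8), and let $k/n\to R\in(0,C^{\rm enc})$. Let $l^*$ be an allocation that minimizes $P_e$ over all PLBCs, encoders and coset decoders. Every limit point of $l^*/n$ lies in $\{R_0:\widetilde\Gamma(R_0)\ge R\}$. As $R\uparrow C^{\rm enc}$, this set shrinks to the single point $R_0^*$.

*Proof:* The minimum of $P_e$ tends to zero by Proposition 1. Apply Theorem 6 and the continuity of $\widetilde\Gamma$. ∎

Table I evaluates (3) for four channels that satisfy (8).

**TABLE I.** Critical and optimal allocations (rounded)

| Channel | $\alpha$ | $p$ | $\beta$ | $\eta_{\bar\alpha}$ | $R_c/\beta$ | $R_0^*/\beta$ |
|---|---|---|---|---|---|---|
| BDSC 2 of [5] | 0 | 0.003 | 0.002 | 0.0031 | 0.70 | 0.97 |
| BDSC 6 of [5] | 0 | 0.0005 | 0.007 | 0.0005 | 0.83 | 0.99 |
| BDEC | 0.5 | 0 | 0.1 | 0.085 | 0.13 | 0.58 |
| BDC | 0 | 0 | 0.1 | 0 | 0.58 | 1 |

### C. Redundancy Allocation: Arbitrary Codes for the BDEC and the BDSC

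We now drop linearity, the restriction on the decoder, and condition (8).

**Theorem 8.** $C(R_0)=\Gamma(R_0)$ for $0<R_0\le R_c$.

*Proof:* Let $\mu\ge1$ and $z=\bar\alpha/(1+\mu)$. We claim that

$$H_{\bar\alpha}(Y)+\mu H(X)\ge n(1+\mu)\phi(z). \tag{9}$$

The left side equals

$$[H(X)+H_{\bar\alpha}(Y\mid X)]+I(X;Y_V\mid V)+(\mu-1)H(X).$$

With $\eta$ as in Lemma 2, the bracket is at least

$$\alpha H(X)+\bar\alpha H(X,Y)\ge n[L(\eta)+\bar\alpha h(q(\eta))].$$

Since $z\le\bar\alpha$, both $I(X;Y_V\mid V)$ and $H(X)$ are at least

$$H_z(Y)-H_z(Y\mid X)\ge n[\phi(z)-zh(q(\eta))].$$

Using $\bar\alpha-\mu z=z$, the total is at least $n[L(\eta)+zh(q(\eta))+\mu\phi(z)]$. This proves (9).

Each $R_0\in(0,R_c]$ equals $L(\eta_z)$ for some $\mu\ge1$. For that $\mu$, (4) and (9) give

$$C(R_0)\le\bar\alpha-(1+\mu)\phi(z)+\mu R_0=\Gamma(R_0).$$

Proposition 1 gives the reverse inequality. ∎

### D. Capacity Region: BDC

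Above $R_c$, part of the masking redundancy has a better use. The encoder can deliberately flip a fraction $a$ of the normal cells, in a pattern that the decoder never recovers, so that the stored word falls in a sparse set.

For $\eta,a\in[0,1/2]$, define

$$\Lambda(\eta,a)=L(\eta)+\bar\beta h(a),$$

$$J(\eta,a)=h(\beta\eta+\bar\beta a)-\beta h(\eta)-\bar\beta h(a).$$

**Proposition 9.** If $R_0>0$ and $R_0\ge\Lambda(\eta,a)$, then

$$C(R_0)\ge1-\beta-J(\eta,a)-\alpha-h(p).$$

*Proof:* See Appendix D. The layering is modeled on multiple description coding with a common layer [15]. ∎

The converse needs the following single-letter inequality.

**Lemma 10.** Let $\nu>0$ and $0<\beta\le1/2$. For binary random variables $(Y,U,U')$, let $S$ equal $Y$ if $U=1$ and a blank otherwise. Let $T$ equal $Y$ if $U'=0$ and a blank otherwise. Put

$$f=H(S)-H(T)+\nu H(U\mid Y)+(\nu+1)H(U'\mid Y).$$

There is an affine function $\ell$ such that every joint law satisfies

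$$f\le\ell\big(P(U=1),P(U'=1)\big).$$

Consider the laws with $U'=U$, $P(U=1)=\beta$, $P(Y=1\mid U=1)=\eta$ and $P(Y=1\mid U=0)=a$, where $\eta,a\in[0,1/2]$. Exactly one of them gives equality, and it has $a>0$.

*Proof:* See Appendices E and F. ∎

**Theorem 11.** For the BDC with $0<\beta\le1/2$ and every $R_0>0$,

$$C(R_0)=\max\{1-\beta-J(\eta,a):\ \eta,a\in[0,1/2],\ \Lambda(\eta,a)\le R_0\}. \tag{10}$$

*Proof:* Achievability is Proposition 9. For $R_0\ge\beta$, the right side is $1-\beta=C^{\rm enc}$, so there is nothing more to prove.

For the converse, we show that for every $\mu>0$,

$$H(Y)+\mu l\ge n\Big[\beta+\min_{\eta,a}\{J+\mu\Lambda\}\Big], \tag{11}$$

and that the minimizer is unique.

*1) The case $\mu\ge1$.* We have

$$\beta+J+\mu\Lambda=(1+\mu)L(\eta)+h(\beta\eta+\bar\beta a)+(\mu-1)\bar\beta h(a).$$

This is strictly increasing in $a$. Its unique minimizer is therefore $(\eta_{1/(1+\mu)},0)$, and (11) follows from (9).

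*2) The case $\mu<1$.* Write $\mu=1/(2\nu+1)$. Draw a second defect set $U'$ from the conditional law of $U$ given $Y$, independently of $U$ given $Y$. This is the copy construction of Zhang and Yeung [16].

Let $T$ show $Y$ outside $U'$ and blanks on $U'$. The pair $(Y,U')$ has the law of $(Y,U)$, and $Y=X$ outside $U$. Hence $H(T)\le nh(\beta)+l$. Also, $S$ is a function of $(Y,U)$, so

$$H(U'\mid Y)=H(U\mid Y)\ge H(S)-H(Y).$$

Define

$$F=H(S)-H(T)+\nu H(U\mid Y)+(\nu+1)H(U'\mid Y).$$

Since $H(S)=n[h(\beta)+\beta]$, we obtain

$$F\ge n\beta-l+\mu^{-1}\big(n[h(\beta)+\beta]-H(Y)\big). \tag{12}$$

Next let $W_i=(S_1^{i-1},T_{i+1}^n)$. Given $Y$, this variable depends only on the past of $U$ and the future of $U'$. Conditional independence, with the chain rule run in opposite directions, therefore gives

$$H(U\mid Y)=\sum_iH(U_i\mid Y,U',U_1^{i-1})\le\sum_iH(U_i\mid Y_i,W_i),$$

$$H(U'\mid Y)=\sum_iH\big(U'_i\mid Y,U,(U')_{i+1}^n\big)\le\sum_iH(U'_i\mid Y_i,W_i).$$

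Combine these bounds with (5) for $S$ and $T$. The result is $F\le\sum_i\mathbb Ef_i$, where $f_i$ is the functional of Lemma 10 evaluated at the law of $(Y_i,U_i,U_i')$ given $W_i$. Since $\ell$ is affine and $P(U_i=1)=P(U'_i=1)=\beta$, we get $F\le n\ell(\beta,\beta)$.

On the laws with $U'=U$ described in Lemma 10, $f=\beta-\Lambda+\mu^{-1}(h(\beta)-J)$. The equality statement of the lemma thus gives

$$\ell(\beta,\beta)=\beta+\mu^{-1}\Big(h(\beta)-\min_{\eta,a}\{J+\mu\Lambda\}\Big),$$

with a unique minimizer. Comparison with (12) proves (11).

*3) Choice of $\mu$.* Let $\Lambda_\mu$ and $J_\mu$ be the values at the minimizer. By uniqueness and compactness, they are continuous in $\mu$.

Comparison with $(\eta,a)=(1/2,0)$ shows that $\Lambda_\mu\to0$ as $\mu\to\infty$. Comparison with $(0,0)$ shows that $J_\mu\to0$ as $\mu\to0$. Moreover, $J=0$ forces $\eta=a$, and then $\Lambda=\beta+(1-2\beta)h(a)\ge\beta$.

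Hence each $R_0\in(0,\beta)$ equals $\Lambda_\mu$ for some $\mu$. For this $\mu$, (4) and (11) give $C(R_0)\le1-\beta-J_\mu$. ∎

**Corollary 12.** For the BDC with $\beta\le 1/2$ and $R_c<R_0<\beta$, we have $C(R_0)>\Gamma(R_0)$. If also $\beta\le0.17$, then $C(R_0)>C_{\rm lin}(R_0)$. For such fixed $\beta$ and $R_0$, the latter inequality persists for all sufficiently small $\alpha$ and $p$.

*Proof:* Write $R_0=\Lambda_\mu$. Since $R_0>R_c$, we have $\mu<1$, so the unique minimizer has $a>0$. The point $(\eta(R_0),0)$ has the same $\Lambda$ and hence a strictly larger $J$. Its rate is $\Gamma(R_0)$. The second claim now follows from Theorem 6.

For small $\alpha$ and $p$, condition (8) still holds, and noise only lowers $\Gamma$. So $C_{\rm lin}(R_0)$ is at most its noiseless value. By Proposition 9, $C(R_0)$ falls by at most $\alpha+h(p)$. ∎

Thus the range in Theorem 8 is sharp for the BDC. The gain beyond it is numerically small when defects are rare, of order $10^{-6}$ bit per cell at $\beta=0.1$. In that regime, (10) shows that PLBCs are very nearly optimal at every allocation up to $\beta$.

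## IV. CONCLUSION

We determined the capacity region of partitioned codes for the BDC with $\beta\le1/2$. For PLBCs with coset decoding under condition (8), we showed that $l/n\to\beta(1-h(\eta_{1-\alpha}))$ is the only capacity-achieving allocation, and we found the exact loss at every smaller allocation.

We have not determined the BDC region for $\beta>1/2$, the value of $C(R_0)$ on noisy channels for $R_c<R_0<R_0^*$, or the full curve $C_{\rm lin}(R_0)$ beyond $R_0^*$.

## APPENDICES

### A. Proof of Proposition 1

Let $0<R_1<\Gamma(R_0)$. Choose $\eta<1/2$ and $\epsilon>0$ such that $L(\eta)<R_0$, $q(\eta)+\epsilon<1/2$ and

$$R_0+R_1<\bar\alpha[1-h(q(\eta)+\epsilon)].$$

Draw $G_0$ and $G_1$ uniformly. The rank condition holds with probability tending to one.

The vector $b=(G_1m)_U+S_U$ is uniform given $(U,G_0,G_1)$. Given $U$, the vectors $b+(G_0d)_U$ are therefore uniform and pairwise independent as $d$ varies. For $|U|=\beta n+o(n)$, the expected number of them with weight at most $\eta|U|$ grows exponentially.

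By Chebyshev's inequality, the encoder that minimizes this weight achieves $|E|\le\eta|U|$ with high probability. Its choice depends only on $(U,b,G_0)$, so $(d,E,G_0)$ is independent of $G_1$.

The decoder outputs the unique message having a codeword within distance $(q(\eta)+\epsilon)|V|$ of $Y$ on $V$, and otherwise fails. This is a coset decoder, and the true message passes its test with high probability.

For $m'\ne m$, the vector $Y+c(m',d')$ is uniform because it contains the term $G_1(m+m')$. It passes with probability at most $2^{-|V|(1-h(q(\eta)+\epsilon))}$. A union bound over the $2^{k+l}$ codewords finishes the proof.

### B. Proof of Lemma 2

Given $X$, the state $S$ is equivalent to $(U,E)$, and $Y$ is equivalent to $E+Z$. Parts (a) and (b) follow from (6) and

$$H(X)\ge H(S)-H(S\mid X),$$

$$H(X,Y)\ge H(S)+nh(p)-H(S\mid X,Y).$$

For (c), apply (5) to $S$ and to the output of an erasure channel that passes each $Y_i$ with probability $z$. After the entropy of the erasure pattern cancels,

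$$H(S)-H_z(Y)=\sum_i[H(S_i\mid W_i)-zH(Y_i\mid W_i)].$$

Here $Z_i$ is independent of $(S_i,X_i,W_i)$. Given $W_i=w$, the law of $Y_i$ is a mixture of the laws of $(b\circ S_i)+Z_i$ for $b=0,1$. Choose $b=b_i(w)$ with the smaller entropy, and put $E_i'=b+(b\circ S_i)$. The $i$-th term is then at most

$$\begin{aligned}&H(U_i,E_i'\mid W_i)-zH(E_i'+Z_i\mid W_i)\\&\quad=\bar zH(U_i,E_i'\mid W_i)+z[H(U_i,E_i'\mid E_i'+Z_i,W_i)-h(p)].\end{aligned}$$

Drop $W_i$ from the last line and apply (6), with $\mathbb E|E'|=n\beta\eta'$. This gives $H_z(Y)\ge n[L(\eta')+zh(q(\eta'))]\ge n\phi(z)$.

### C. Proof of Lemma 5

*1) Reduction to the weight enumerator.* The set $B=U\cup Z$ is i.i.d. with density $\kappa$ and is independent of $V$. Given $(Y_V,V)$, draw an independent copy $(X',B')$ of $(X,B)$. Put $c=X+X'\in\mathcal C_0$. Then

$$H(X\mid Y_V,V)=H(X'\mid Y_V,V,X,B)\le H(c\mid V,B).$$

Both $X$ and $X'$ agree with $Y$ on $V\setminus(B\cup B')$, so $c\cap V\subseteq B\cup B'$. The two copies are exchangeable. Therefore

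$$\Delta(c)=|c\cap V\cap B|-|(c\cap V)\setminus B|$$

has nonnegative mean.

Take $t=\sqrt{\bar\kappa/\kappa}\ge1$. The Gibbs inequality and Jensen's inequality give

$$\begin{aligned}H(c\mid V,B)&\le H(c\mid V,B)+\mathbb E\Delta(c)\log t\\&\le\mathbb E\log\sum_{x\in\mathcal C_0}t^{\Delta(x)}\le\log\sum_{x\in\mathcal C_0}\zeta^{|x|}.\end{aligned}$$

*2) Samorodnitsky's inequality [12].* Let $D$ be i.i.d. with density $\epsilon=\log(1+\zeta)$. Every binary linear code satisfies

$$\log\sum_{x\in\mathcal C_0}\zeta^{|x|}\le\mathbb E\dim\mathcal C_0(D).$$

For completeness, we prove this by induction on $n$. Let $w_b$ be the sum of $\zeta^{|x_1^{n-1}|}$ over the codewords with $x_n=b$. The function $\zeta^{|x|}$ has a nonnegative Fourier transform, so $w_1\le w_0$. By concavity, $1+\zeta s\le(1+s)^\epsilon$ on $[0,1]$. Hence

$$\log(w_0+\zeta w_1)\le\bar\epsilon\log w_0+\epsilon\log(w_0+w_1).$$

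Apply the induction hypothesis to the shortened code for $n\notin D$ and to the punctured code for $n\in D$. If puncturing is two-to-one, it adds one to both sides in the second case.

*3) Thinning.* Since $\epsilon=\theta\bar\beta$, we can generate $D$ by keeping each element of $U^c$ with probability $\theta$. Fix an information set $I\subseteq U^c$ of $\mathcal C_0(U^c)$. A word of $\mathcal C_0(D)$ is determined by its entries on $I\cap D$. Thus $\mathbb E\dim\mathcal C_0(D)\le\mathbb E|I\cap D|=\theta\omega$.

### D. Proof of Proposition 9

Fix $\epsilon>0$ and put $\xi=\beta\eta+\bar\beta a$. Generate three random objects.

- $\mathcal A_1$ consists of $2^{\lceil n(L(\eta)+\epsilon)\rceil}$ independent uniform words.
- $\mathcal A_2$ consists of $2^{\lceil n(\bar\beta h(a)+\epsilon)\rceil}$ independent words with i.i.d. Bernoulli$(a)$ entries.
- $\mathcal D$ contains each word within distance $n\xi+n^{2/3}$ of $\mathcal A_1$ independently with probability $\min\{1,2^{-n(\bar\beta h(a)-\epsilon)}\}$.

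Then $\mathbb E|\mathcal D|\le2^{n(\beta+J+2\epsilon)+o(n)}$.

Fix a state with $\big||U|-\beta n\big|\le n^{2/3}$. Each of the following steps succeeds with probability tending to one.

1. Some $w\in\mathcal A_1$ differs from $S$ in at most $\eta|U|$ defective cells.
2. There are $2^{n\bar\beta h(a)+o(n)}$ words that equal $S$ on $U$ and differ from $w$ in exactly $\lfloor a|U^c|\rfloor$ normal cells. At least one such word $y$ belongs to $\mathcal D$.
3. Each word of $\mathcal A_2$ equals $y+w$ on $U^c$ with probability at least $2^{-|U^c|h(a)}$. Hence some $e\in\mathcal A_2$ does.

We then have $(w+e)\circ S=y\in\mathcal D$.

Give each message $m$ an independent uniform shift $v_m$ and the codewords $v_m+w+e$, for $w\in\mathcal A_1$ and $e\in\mathcal A_2$. The encoder applies the three steps to the state shifted by $v_m$.

The decoder seeks the unique $m$ for which some word of $v_m+\mathcal D$ is within distance $np+n^{2/3}$ of $Y$ on $V$. The true message qualifies with high probability. For typical $|V|$, any other message qualifies with probability at most $\mathbb E|\mathcal D|\,2^{n(h(p)-\bar\alpha)+o(n)}$. A union bound, followed by $\epsilon\to0$, proves the claim.

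### E. Proof of Lemma 10

Put $\sigma=\nu+1$ and $K=\sigma/\nu>1$. The function $(1+\rho)^{K+1}/\rho$ on $(0,\infty)$ has its minimum at $\rho=1/K$. It takes each larger value $A$ at two points $\rho_1<1/K<\rho_0$. Write $\Sigma_j=\rho_0^j+\rho_1^j$.

As $A$ increases from the minimum, $\Sigma_\sigma/\Sigma_\nu$ moves continuously from $1/K$ to $\infty$. Fix $A$ so that

$$\Sigma_\sigma/\Sigma_\nu=\bar\beta/\beta\ge1.$$

This ratio is a weighted mean of $\rho_0$ and $\rho_1$, so $\rho_0\ge1$.

For $x\ge0$ with $(1+x)^K<A$, define $g(x)>0$ by

$$(1+x)^K\,(1+1/g(x))=A. \tag{13}$$

The function $g$ is increasing, and $g(\rho_y)=\rho_y$ for $y=0,1$.

**Lemma 13.** If $x_0\ge x_1\ge0$ and $x_0^\sigma+x_1^\sigma=\Sigma_\sigma$, then $g(x_0)$ is defined and

$$g(x_0)^\nu+g(x_1)^\nu\le\Sigma_\nu.$$

Equality holds only at $(x_0,x_1)=(\rho_0,\rho_1)$.

We prove this in Appendix F. To deduce Lemma 10, expand $H(S)$ and $H(T)$ to write $f=f_1+f_2$, where

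$$f_1=\sigma H(U\mid Y)-P(U=0)H(Y\mid U=0),$$

$$f_2=\nu H(U'\mid Y)+P(U'=1)H(Y\mid U'=1).$$

Set $x_y^\sigma=\Sigma_\sigma P(Y=y\mid U=0)$, or $x_y=\rho_y$ if $P(U=0)=0$. Apply the inequality $h(s)+s\log x\le\log(1+x)$ given $Y$. It yields

$$f_1\le\sigma\,\mathbb E\log(1+x_Y)-P(U=0)\log\Sigma_\sigma .$$

By Lemma 13 and symmetry, the two numbers $g(x_y)^\nu/\Sigma_\nu$ sum to at most one. Bound $H(Y\mid U'=1)$ by the cross-entropy with these numbers, and apply the same inequality again. This gives

$$f_2\le\nu\,\mathbb E\log(1+1/g(x_Y))+P(U'=1)\log\Sigma_\nu .$$

By (13), the two bounds add up to the affine bound

$$f\le\nu\log A-P(U=0)\log\Sigma_\sigma+P(U'=1)\log\Sigma_\nu .$$

Every step is an equality when $U'=U$ and

$$P(U=1,Y=y)=\frac{\rho_y^\nu}{\Sigma_\nu+\Sigma_\sigma},\qquad P(U=0,Y=y)=\frac{\rho_y^\sigma}{\Sigma_\nu+\Sigma_\sigma}.$$

This law has $P(U=1)=\beta$. Its parameters $\eta=\rho_1^\nu/\Sigma_\nu$ and $a=\rho_1^\sigma/\Sigma_\sigma$ lie in $(0,1/2)$.

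Conversely, suppose that a law in the stated family gives equality. Equality in the cross-entropy bound forces $x_y=\rho_y$, by Lemma 13, and $P(Y=y\mid U=1)=\rho_y^\nu/\Sigma_\nu$. So the law is unique.

### F. Proof of Lemma 13

Write $g_y=g(x_y)$. Equation (13) is equivalent to

$$A^\nu g^\nu=(1+x)^\sigma(1+g)^\nu. \tag{14}$$

*1) The case $g_0\le1/4$.* By (14) and the inequality $(1+x)^\sigma\le2^\nu(1+x^\sigma)$,

$$A^\nu(g_0^\nu+g_1^\nu)\le(5/2)^\nu(2+\Sigma_\sigma).$$

Also, $A^\nu\Sigma_\nu=\sum_y(1+\rho_y)^{2\nu+1}$. It therefore suffices to show that $\psi(\rho_0)+\psi(\rho_1)>0$, where

$$\psi(\rho)=(1+\rho)^{2\nu+1}-(5/2)^\nu(1+\rho^\sigma).$$

The function $\psi$ is increasing, because $(1+\rho)^2\ge4\rho$. Since $\rho_0\ge1$, the AM–GM inequality gives

$$\begin{aligned}\psi(\rho_0)+\psi(\rho_1)&\ge\psi(1)+\psi(0)=2\cdot4^\nu+1-3(5/2)^\nu\\&\ge3\big[16^{\nu/3}-(5/2)^\nu\big]>0.\end{aligned}$$

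*2) Stationary points.* Define $G$ by $G(x^\sigma)=g(x)^\nu$. Put $t=x_0^\sigma$ and

$$\Phi(t)=G(t)+G(\Sigma_\sigma-t).$$

Differentiating (13) gives $g'=Kg(1+g)/(1+x)$. Hence, at the point $x^\sigma$,

$$G'=\frac{g^\nu(1+g)}{x^\nu(1+x)}=\left[\frac{(1+1/x)(1+g)^K}{A}\right]^\nu,\qquad \frac{G''}{G'}=\frac{K^2xg-1}{Kx^\sigma(1+x)}. \tag{15}$$

In particular, $t^*=\rho_0^\sigma$ is a stationary point of $\Phi$.

Consider any stationary point with $x_0>x_1>0$. Define $u,v>0$ by

$$e^{2u}=\frac{1+x_0}{1+x_1},\qquad e^{2v}=\frac{1+g_0}{1+g_1}.$$

Equation (13) gives $g_0/g_1=e^{2(v+Ku)}$, and stationarity gives $x_0/x_1=e^{2(u+Kv)}$. Solving, with the upper sign for $y=0$, we find

$$x_y=e^{\pm(u+Kv)}\frac{\sinh u}{\sinh Kv},\qquad g_y=e^{\pm(v+Ku)}\frac{\sinh v}{\sinh Ku}.$$

Put

$$P=(\sigma+1)u+(K+\sigma)v,\qquad Q=(K-\sigma)u-\nu v.$$

Then $P+Q=(K+1)(u+v)$. Since $\sigma K=K+\sigma$, the two numbers $x_y^\sigma(1+x_y)$ are proportional to $e^{\pm P}$. Substitution in (15) shows that $\Phi''<0$ if and only if

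$$\Xi:=\frac{\sinh Ku}{K\sinh u}\cdot\frac{\sinh Kv}{K\sinh v}\cdot\frac{\cosh P}{\cosh Q}>1.$$

*3) Every such stationary point with $g_0\ge1/4$ has $\Xi>1$.* The first two factors of $\Xi$ exceed one, and $Q>-P$. We may therefore assume $Q>P$. Using $\sigma=K/(K-1)$, this reads

$$(K^2-4K+1)u>(K^2+1)v.$$

It forces $K>2+\sqrt3>3.7$ and

$$\frac v{Ku}<\frac{K-3.7}{K^2+1}<\frac1{15}.$$

Now $g_0=(e^{2v}-1)/(1-e^{-2Ku})$. The function $(e^{2s/15}-1)/(1-e^{-2s})$ increases with $s$ and is below $0.24$ at $s=3/2$. Thus $g_0\ge1/4$ implies $Ku>3/2$.

It follows that $(K-1)u>1$. It also follows that $e^{2v}\ge1+(1-e^{-3})/4$, so $v>0.106$.

Since $0<Q\le(K-1)u$ and $\sigma>1$,

$$\frac{\sinh Ku}{\cosh Q}\ge e^u\,\frac{1-e^{-3}}{1+e^{-2}}>0.83\,e^u,\qquad \cosh P\ge\tfrac12e^{2u+(K+1)v}.$$

Bounding the second factor of $\Xi$ below by one gives

$$\Xi>0.83\cdot\frac{e^{4u}}{e^{2u}-1}\cdot\frac{e^{Kv}}K\cdot e^v\ge0.83\cdot4\cdot ev\cdot e^v>1.06 .$$

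Here we used $s^2/(s-1)\ge4$ for $s>1$ and $e^s\ge es$.

*4) Conclusion.* Let $I$ be the set of $t\in(\Sigma_\sigma/2,\Sigma_\sigma)$ at which $g_0$ is defined and exceeds $1/4$. This is an open interval, and it contains $t^*$ because $\rho_0\ge1$.

Every stationary point in $I$ has $\Phi''<0$, so $t^*$ is the only one. On $I$, therefore, $\Phi$ strictly increases before $t^*$ and strictly decreases after it.

If $(1+x_0)^K$ reached $A$ at some $t\le\Sigma_\sigma$, then $\Phi$ would tend to infinity to the right of $t^*$. This is impossible, so $g_0$ is defined throughout.

By continuity, $\Phi(t)<\Phi(t^*)=\Sigma_\nu$ for every other $t$ in the closure of $I$. All remaining $t$ have $g_0\le1/4$ and are covered by part 1. ∎

## REFERENCES

[1] A. V. Kuznetsov and B. S. Tsybakov, "Coding in a memory with defective cells," *Probl. Inf. Transm.*, vol. 10, no. 2, 1974.

[2] B. S. Tsybakov, "Defect and error correction," *Probl. Peredachi Inf.*, vol. 11, no. 3, 1975.

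[3] C. Heegard, "Partitioned linear block codes for computer memory with 'stuck-at' defects," *IEEE Trans. Inf. Theory*, vol. 29, no. 6, 1983.

[4] R. Zamir, S. Shamai, and U. Erez, "Nested linear/lattice codes for structured multiterminal binning," *IEEE Trans. Inf. Theory*, vol. 48, no. 6, 2002.

[5] Y. Kim and B. V. K. Vijaya Kumar, "Redundancy allocation in finite-length nested codes for nonvolatile memories," arXiv:1803.00117, 2018.

[6] S. I. Gelfand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, no. 1, 1980.

[7] A. Lapidoth, L. Wang, and Y. Yan, "State-dependent channels with a message-cognizant helper," arXiv:2311.08220, 2023.

[8] C. Heegard and A. El Gamal, "On the capacity of computer memory with defects," *IEEE Trans. Inf. Theory*, vol. 29, no. 5, 1983.

[9] A. Lapidoth and G. Marti, "Encoder-assisted communications over additive noise channels," *IEEE Trans. Inf. Theory*, vol. 66, no. 11, 2020.

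[10] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Academic Press, 1981.

[11] E. Spivak and H. H. Permuter, "Binary-output Gelfand–Pinsker channels: Extreme strategies and induced degradation," arXiv:2612.46112.

[12] A. Samorodnitsky, "An improved bound on $\ell_q$ norms of noisy functions," arXiv preprint, 2020.

[13] J. Hązła, A. Samorodnitsky, and O. Sberlo, "On codes decoding a constant fraction of errors on the BSC," in *Proc. ACM STOC*, 2021.

[14] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, no. 6, 1973.

[15] Z. Zhang and T. Berger, "New results in binary multiple descriptions," *IEEE Trans. Inf. Theory*, vol. 33, no. 4, 1987.

[16] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, vol. 44, no. 4, 1998.
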